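# Wild bootstrap selection of an autoregressive order without stationarity or mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares autoregressions of orders $0,\dots,K$ are fitted to a real valued process with an arbitrary conditional mean. The innovations are conditionally sub-Gaussian, with conditional variances bounded away from zero. The order is chosen by a wild bootstrap penalty that ignores dependence. We work on an observable event that limits the size and conditioning of the design and the leverage of its first row. For polynomially conditioned designs, $K$ may be of order $\sqrt n/\ln^{3/2}n$. With high probability, the excess prequential (in-sample) risk of the selected fit is at most $3+2\sqrt2+\delta$ times that of any order $k$, plus a remainder of order $\ln(k+2)/n$. Over this class of processes the constant cannot be lowered, every other multiple of the penalty has a worse constant, and no selection rule has constant one. The constant drops to $1+\delta$ if all leverages are small and the conditional mean is an arbitrary trend plus an arbitrary time invariant linear filter of the innovations. Under constant conditional variance, both upper bounds also hold for AIC.

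**Keywords** Akaike criterion · All-pass filter · Oracle inequality · Prequential risk · Wild bootstrap

## 1 Introduction

We prove a finite sample oracle inequality for the choice of an autoregressive order that assumes no stationarity, mixing or linearity. The penalty comes from the ordinary wild bootstrap, the remainder has no factor $\ln n$, and the leading constant is exact.

Sancetta (2010) argued that, once risk is defined prequentially (Dawid 1984), a bootstrap designed for independent data can select models under dependence and heterogeneity. His bound is asymptotic, is of order $n^{-1/2}$, and assumes that quadratic variations have a nonrandom limit. For autoregressions, his motivating example, that limit need not exist and competing risks differ by amounts of order $1/n$. Whether the bootstrap picks a good model is therefore left open.

Earlier results at the scale $1/n$ are of three kinds.

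- Shibata (1980) proved that AIC is efficient for stationary short memory linear processes. This was extended to same-realization prediction (Ing and Wei 2005) and to integrated processes (Ing et al. 2012). Jirak and Köstenberger (2024) obtained sharp finite sample inequalities for weakly dependent nonlinear processes, and Baraud et al. (2001) treated mixing data. All of these restrict the dynamics.
- Self-normalized martingale bounds (Lai and Wei 1982; Abbasi-Yadkori et al. 2011) allow any dynamics, but charge $\ln n$ per parameter. For general predictable regressors this loss is real (Lattimore 2023; see also Chen et al. 2026).
- For a correctly specified autoregression of fixed order, lag selection behaves asymptotically as in the stationary case even when roots are on or beyond the unit circle (Tsay 1984; Pötscher 1989; Nielsen 2006). The reason is that nonstandard terms cancel between nested models.

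The third group is closest in spirit to this paper. We show that the cancellation needs no model for the conditional mean, holds in finite samples, and is reproduced by the wild bootstrap. We do need sub-Gaussian innovations with nondegenerate variance, a bound on the largest order, and a numerical condition on the observed design. Our risk is in-sample, so the results do not contain the out-of-sample theorems of the first group.

Section 2 states the oracle inequalities. Section 3 shows that the constant is sharp. Proofs are in Sect. 4.

### 1.1 Background

#### 1.1.1 Prequential risk of an autoregression

Let $(\mathcal F_t)_{t\ge0}$ be any filtration and write $\mathbb E_t$ for expectation given $\mathcal F_t$. We observe $\mathcal F_0$-measurable initial values $Y_{1-K},\dots,Y_0$ and an adapted sequence

$$Y_t=m_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

where $m_t$ is predictable, that is, $\mathcal F_{t-1}$-measurable, and $\mathbb E_{t-1}\varepsilon_t=0$. We regard $Y,m,\varepsilon$ as vectors in $\mathbb R^n$ and put $\sigma_t^2=\mathbb E_{t-1}\varepsilon_t^2$.

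Let $X_k$ be the $n\times k$ matrix with rows $(Y_{t-1},\dots,Y_{t-k})$. Let $P_k$ be the projection on its column space, with $P_0=0$. The prequential risk of $\theta\in\mathbb R^k$ is

$$\frac1n\sum_{t=1}^n\mathbb E_{t-1}\big(Y_t-(X_k\theta)_t\big)^2=\frac1n\sum_{t=1}^n\sigma_t^2+\frac1n\|m-X_k\theta\|^2 .$$

Evaluating this function at the least squares estimate gives the excess risk $L_k/n$, where

$$L_k=\|m-P_kY\|^2=\|m-P_km\|^2+\|P_k\varepsilon\|^2.\tag{2}$$

#### 1.1.2 The obstacle

Classical proofs show that $\|P_k\varepsilon\|^2$ behaves like a chi-square variable with $k$ degrees of freedom. Under dependence this can fail.

*Example 1* If $Y$ is a standard Gaussian random walk, then $\|P_1\varepsilon\|^2$ converges in law to a squared Dickey–Fuller statistic.

*Example 2* Let $m=0$, let $\varepsilon$ be standard Gaussian, and put $\varrho=1+(\ln n)/n$. Instead of lags, use the two predictable regressors $\varrho^t$ and $\sum_{s<t}\varrho^{t-s}\varepsilon_s$. Their span contains $w_t=\sum_{s=t}^n\varrho^{t-s}\varepsilon_s$, as in the singular explosive systems of Nielsen (2008). Here $\langle\varepsilon,w\rangle=n(1+o_p(1))$ and $\|w\|^2=O_p(n^2/\ln n)$. A bounded penalty therefore accepts these regressors and incurs a loss at least of order $\ln n$, while the empty model has loss zero.

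Thus a bound without $\ln n$ must use the fact that the regressors are consecutive lags of the response.

## 2 Order selection for dependent heterogeneous data

**Notation 1** Let $R_k=\|Y-P_kY\|^2$ and $\hat e=Y-P_KY$. Let $\pi_1,\dots,\pi_n$ be iid multipliers with mean zero and variance one, independent of the data. Write $\circ$ for the coordinatewise product. Define

$$q_k=\mathbb E_\pi\|P_k(\pi\circ\hat e)\|^2=\sum_{t=1}^n\hat e_t^2(P_k)_{tt},\qquad \hat k\in\arg\min_{0\le k\le K}\{R_k+2q_k\}.\tag{3}$$

This is the covariance penalty of Efron (2004), computed by the wild bootstrap of Wu (1986); see also Liu and Okui (2013). It is a localized version of Sancetta's multiplier penalty, because $\|P_k(\pi\circ\hat e)\|^2=\sup_\theta\{2\langle\pi\circ\hat e,X_k\theta\rangle-\|X_k\theta\|^2\}$.

**Condition 1** For some $\sigma\ge1$ and all $t$ and $s\in\mathbb R$, almost surely $\sigma_t^2\ge1$ and $\mathbb E_{t-1}e^{s\varepsilon_t}\le e^{\sigma^2s^2/2}$.

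*Remark 1* The value one in the lower bound only fixes the units, since $\hat k$ is scale invariant. Between its bounds, the volatility may depend on the past in any way.

**Condition 2** The numbers $n\ge3$, $K\ge1$ and $\ell\ge\ln n$ satisfy $\eta:=K^2\ell^3/n\le\eta_0$.

**Definition 1** Let $\mathcal E$ be the event that $\|Y\|\le e^\ell$, all singular values of $X_K$ lie in $[e^{-\ell},e^\ell]$, and $(P_K)_{11}\le K\ell/n$. A statement holds *on $\mathcal E$ with confidence $1-e^{-\tau}$* if the probability that $\mathcal E$ occurs and the statement fails is at most $e^{-\tau}$.

**Theorem 1** *For every $\sigma\ge1$ and $\delta\in(0,1)$ there are $\eta_0>0$ and $C<\infty$ with the following property. Under Conditions 1 and 2, for any $1\le\tau\le K\ell$, on $\mathcal E$ with confidence $1-e^{-\tau}$,*

$$L_{\hat k}\le\min_{0\le k\le K}\Big\{(3+2\sqrt2+\delta)L_k+C\big(\tau+\ln(k+1)\big)\Big\}.\tag{4}$$

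The conditional mean may be nonlinear, may have breaks, and may depend on the whole past. The reason (4) can hold is that the bootstrap estimates the *increments* of $\|P_k\varepsilon\|^2$ correctly among all orders with small loss. Orders with large loss are handled by a crude bound.

**Theorem 2** *For every $\sigma\ge1$, $\delta\in(0,1)$ and $A\ge1$ there are $\eta_0>0$ and $C<\infty$ with the following property. Under Conditions 1 and 2, for any $1\le\tau\le K\ell$, on $\mathcal E$ with confidence $1-e^{-\tau}$, all $0\le k<d\le K$ with $L_k\le AK\ell$ satisfy $q_d-q_k\ge(d-k)/2$ and*

$$\Big|\|(P_d-P_k)\varepsilon\|^2-(q_d-q_k)\Big|\le\delta(q_d-q_k)+C\big(\tau+\ln(k+1)\big).$$

### 2.1 Linear dynamics and Akaike's criterion

**Condition 3** For some $\mathcal F_0$-measurable sequences $(\mu_t)$ and $(\psi_i)$, we have $m_t=\mu_t+\sum_{i=1}^{t-1}\psi_i\varepsilon_{t-i}$.

No summability is required. Condition 3 covers causal linear processes, unit roots, long memory, noninvertible moving averages and deterministic trends. Write $\bar P=\max_t(P_K)_{tt}$ for the largest leverage.

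**Theorem 3** *If Condition 3 also holds, then Theorem 1 is true with $1+\delta$ in place of $3+2\sqrt2+\delta$, and with $\mathcal E\cap\{\bar P\le\delta/8\}$ in place of $\mathcal E$.*

**Corollary 1** *Suppose that $\sigma_t^2$ is a nonrandom constant. Then Theorems 1 and 3 also hold for any minimizer of $n\ln R_k+2k$, and the restriction on $\bar P$ is not needed.*

### 2.2 The rule in practice

Let $u_j$ be the residual from regressing the $j$th column of $X_K$ on the preceding columns. It is called the backward residual. Then

$$R_{j-1}-R_j=\frac{\langle Y,u_j\rangle^2}{\|u_j\|^2},\qquad q_j-q_{j-1}=\frac{\|\hat e\circ u_j\|^2}{\|u_j\|^2}.$$

One QR decomposition therefore gives $\hat k$. The rule does not use $\sigma$, $\ell$ or a block length.

### 2.3 Remarks on the design event

The event $\mathcal E$ can be checked from the data. If the data and the inverse singular values are polynomially bounded in $n$, we may take $\ell=O(\ln n)$. Then $K$ may be a small multiple of $\sqrt n/\ln^{3/2}n$, which is Shibata's range up to logarithms.

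The leverage requirement allows the first row $\ell$ times the average leverage. It is void if the initial values are set to zero, which can be done for any series.

If $\ell\ge K$, the lower bound on the singular values can be deleted from $\mathcal E$ (Remark 2). For example, take zero initial values, $K\le n^{1/6}$ and $\ell=2n^{1/6}$. For large $n$, Theorem 1 then holds on the event $\max_t|Y_t|\le\exp(n^{1/6})$, under Condition 1 alone.

## 3 Worst case study

Call a sequence of problems *admissible* if the following hold with $\ell=\ln n$: Condition 1 is satisfied with a fixed $\sigma$, $K\to\infty$, $\eta\to0$, $\Pr(\mathcal E)\to1$, and $\min_kL_k/K$ has a positive constant limit in probability. Along such a sequence the remainder in (4) is negligible.

**Theorem 4** (i) *For $\lambda>0$, let $\hat k_\lambda$ minimize $R_k+\lambda q_k$, and put*

$$C(\lambda)=\max\big\{(\sqrt\lambda+1)^2,\ (\sqrt\lambda-1)_+^{-2}\big\}.$$

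*For every $C'<C(\lambda)$ there is an admissible sequence with $\Pr(L_{\hat k_\lambda}>C'\min_kL_k)\to1$.*

(ii) *There are two admissible sequences with iid standard Gaussian innovations such that, for every data based order $\tilde k$, their two probabilities of the event $L_{\tilde k}>1.07\min_kL_k$ sum to at least $1-o(1)$.*

The function $C(\lambda)$ has its unique minimum at $\lambda=2$, where it equals $3+2\sqrt2$. So the constant in Theorem 1 is the best one valid for all $\sigma$, and Akaike's factor two is the unique minimax multiplier of the bootstrap penalty. We do not determine the best constant over all selection rules, or for a fixed $\sigma$.

The processes in (i) have a single break. A short volatile period dominates the noise in the sample autocorrelations. A long calm period follows, with autoregressive coefficients proportional to that noise.

## 4 Technical details and proofs

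**Notation 2** Put $\Lambda=K\ell$, so that $\eta=\Lambda^2\ell/n$. A subscript $J$ on a norm or inner product restricts it to the times in $J$. A subscript $t$ means $J=\{1,\dots,t\wedge n\}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a polynomial or power series, $\|\cdot\|$ is the Euclidean norm of its coefficients. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\sigma$, and on $A$ once the assumption $L_k\le A\Lambda$ is in force.

An assertion holds *with high probability* (w.h.p.) if, for each fixed $D$, its constants can be chosen so that it fails on $\mathcal E$ with probability at most $e^{-D\Lambda}$. Any $e^{O(\Lambda)}$ such assertions with common constants hold together w.h.p. In particular, this covers $n^{O(K)}$ assertions. We fix $D$ so that all w.h.p. assertions used below fail with total probability at most $e^{-\Lambda}/2\le e^{-\tau}/2$. The number $\eta_0$ is chosen last. When it is small, $n$ is large and $\Lambda/n$ is small.

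The proof has three steps. First, a filter of $Y$ with nearly minimal energy is close to an all-pass filter of $\varepsilon$. Second, this makes the relevant backward residuals close to predictable sequences. Third, for predictable sequences the bootstrap is justified by a martingale inequality. The martingale tools, Lemmas 4–6, are collected in Sect. 4.5.

By Lemma 6(ii), w.h.p.,

$$\|\varepsilon\|_J^2+\Lambda\asymp|J|+\Lambda\quad\text{for all intervals }J\text{ and all }J\text{ with }|J|\le K.\tag{5}$$

In particular, $\|\varepsilon\|^2\asymp n$ and $\|m\|\le e^{2\ell}$.

### 4.1 A finite sample Szegő inequality

Let $B$ be the backshift operator. For a nonzero real polynomial $c$ of degree at most $K$, write $c=pr$, where $p$ is monic and collects the zeros of $c$ in the open unit disc. Put

$$p^*(z)=z^{\deg p}p(1/z),\qquad \Phi=\pm p/p^*,\qquad a=\pm p^*r,$$

with the common sign chosen so that $M(c):=a(0)>0$. Then $c=\Phi a$, $|\Phi|=1$ on the unit circle, and $\|a\|=\|c\|$. The number $M(c)$ is the Mahler measure of $c$, and $M(c)\ge1$ when $c$ is monic. We call $\Phi$ the all-pass factor of $c$, and write $\mathfrak B$ for the set of all such factors.

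For a bounded analytic function $g=\sum g_iz^i$ on the disc, let $T_g$ be the $n\times n$ lower triangular Toeplitz matrix with entries $g_{t-s}$. Then $\|T_g\|\le\sup|g|$. Let $T_g^J$ be its principal submatrix on $J$.

The next lemma is a sample path version of the Kolmogorov–Szegő bound for stationary processes (Grenander and Szegő 1958), with an added stability term.

**Lemma 1** *W.h.p., for every interval $J$ and every $c$ as above with $M(c)\ge1$ and $\|c\|\le e^{5\ell}$, the sequence $u=c(B)Y$ satisfies*

$$\|u\|_J^2\ge\|\varepsilon\|_J^2+\tfrac13\|u-T_\Phi^J\varepsilon\|_J^2-O(\Lambda).\tag{6}$$

*Proof* Restrict all vectors to $J$, and put $T=T_\Phi^J$ and $M=M(c)$. The sequence $y=a(B)Y$ has the form $M(\varepsilon+m+X_K\theta)$ with $\|\theta\|\le\|c\|$. Let $\mathcal N_p$ be the space of complex sequences $f$ on $J$ such that $p(B)f=0$ wherever it is defined. Its dimension is at most $K$.

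Since $p^*c=\pm pa$, we have $p^*(B)u=\pm p(B)y$ at all times in $J$ after the first $\deg p$. Extend $u$ by zero to $\mathbb Z$. Then $T'u$ is the restriction to $J$ of $\Phi(B^{-1})u$. Since $\Phi(B)\Phi(B^{-1})$ is the identity, $T'u$ satisfies the same equation as $y$. Hence $f=T'u-y\in\mathcal N_p$, $\|f\|\le e^{O(\ell)}$, and

$$T'u=M(\varepsilon+w),\qquad w=m+X_K\theta+f/M.$$

We claim that w.h.p., uniformly in $J$ and $c$,

$$|\langle\varepsilon,w\rangle|\lesssim\sqrt\Lambda\,(1+\|w\|).\tag{7}$$

To see this, move one zero $\alpha$ of $p$ to $\tilde\alpha$, with $|\tilde\alpha|\le1$. Define $\tilde f$ to equal $f$ at the last time in $J$ and to satisfy $\tilde f_{t-1}-\tilde\alpha\tilde f_t=f_{t-1}-\alpha f_t$. Then $\tilde f$ belongs to the space of the new polynomial. Backward recursion gives $\|\tilde f-f\|\le n|\tilde\alpha-\alpha|\,\|f\|$.

Move all the zeros in turn to a grid of mesh $e^{-C_0\ell}$, with $C_0$ large, and take the real part. This puts $f$ within $1/n$ of one of $e^{O(\Lambda)}$ nonrandom real spaces of dimension at most $2K$. For each such space and each $J$, apply Lemma 4 to the columns $m$, $X_K$ and an orthonormal basis of the space, all set to zero outside $J$. This proves (7).

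Put $\Delta=\|u\|^2-\|\varepsilon\|^2$. Since $\|u\|\ge\|T'u\|\ge\|\varepsilon+w\|$, (7) gives $\Delta\ge\frac12\|w\|^2-O(\Lambda)$. A second use of (7) gives $4|\langle\varepsilon,w\rangle|\le\Delta+O(\Lambda)$. If $\langle\varepsilon+w,\varepsilon\rangle\ge0$, then

$$\|u-T\varepsilon\|^2\le\|u\|^2+\|\varepsilon\|^2-2M\langle\varepsilon+w,\varepsilon\rangle\le\Delta+2|\langle\varepsilon,w\rangle|.$$

Otherwise $\|\varepsilon\|^2\le|\langle\varepsilon,w\rangle|$, and

$$\|u-T\varepsilon\|^2\le2\|u\|^2+2\|\varepsilon\|^2\le2\Delta+4|\langle\varepsilon,w\rangle|.$$

Both bounds are at most $3\Delta+O(\Lambda)$. □

*Remark 2* The proof uses only the upper bounds on $\|Y\|$ and $\|X_K\|$ in $\mathcal E$. Every $c$ satisfies $\|c\|\le2^KM(c)$. If $\ell\ge K$, we may therefore apply (6) to $c/M(c)$ and obtain $\|c(B)Y\|\ge M(c)\ge e^{-\ell}\|c\|$. So the lower bound on the singular values then holds w.h.p. and need not be assumed.

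### 4.2 Predictable approximation of the backward residuals

Let $\mathcal C_j$ be the compact convex set of real monic polynomials of degree $j$ with $c(0)=0$ and $\|c\|\le e^{2\ell}$. On $\mathcal E$ we have $u_j=c(B)Y$ for some $c\in\mathcal C_j$. Let $\Phi_j$ be its all-pass factor.

**Lemma 2** *There are predictable sequences $v_1,\dots,v_K$, with entries bounded by $\|\varepsilon\|$, such that the following holds w.h.p. Whenever $\Delta\ge\Lambda$ and $\|u_j\|^2\le\|\varepsilon\|^2+\Delta$, we have, for every interval $J$,*

$$\big|\|u_j\|_J^2-\|\varepsilon\|_J^2\big|\lesssim\Delta,\qquad\|u_j-T_{\Phi_j}\varepsilon\|^2\lesssim\Delta,\qquad\|u_j-v_j\|^2\lesssim\Delta\ell.$$

*Proof* The first bound follows from (6) on $J$ and on the at most two intervals that make up its complement. The second is (6) on the whole sample.

For the third we first show that w.h.p., for all $t$ and all $g=\Phi-\Psi$ with $\Phi,\Psi\in\mathfrak B$,

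$$\|T_g\varepsilon\|_{2t}^2\lesssim\|T_g\varepsilon\|_t^2+\Lambda.\tag{8}$$

For an all-pass factor, the sum over $i$ of $i$ times the squared $i$th coefficient is its winding number, which is at most $K$. Hence $\sum_i ig_i^2\le4K$. The leading $t\times t$ block of $T_g$ therefore has squared Frobenius norm

$$\sum_i(t-i)_+g_i^2=t\|g\|^2+O(K),$$

and its operator norm is at most two. For fixed $g$, Lemma 6(ii) gives $\|T_g\varepsilon\|_t^2+\Lambda\asymp t\|g\|^2+\Lambda$ for $t\le n$, which implies (8).

Up to sign, $T_\Phi$ is a product of at most $K$ contractions with symbols $(z-\alpha)/(1-\bar\alpha z)$. Each is $O(n^2)$-Lipschitz in $\alpha$, because the coefficients of the symbol are $-\alpha$ and $(1-|\alpha|^2)\bar\alpha^{i-1}$. Thus $\{T_\Phi:\Phi\in\mathfrak B\}$ has a $1/n$-net of size $n^{O(K)}$. A union bound and (5) make (8) uniform.

For $t=1,2,4,\dots$ below $n$, let $c^{(t)}$ be the minimizer of $\|c(B)Y\|_t$ over $\mathcal C_j$ that has least norm. Let $\Psi_t$ be its all-pass factor. Define

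$$v_{j1}=0,\qquad v_{js}=(T_{\Psi_t}\varepsilon)_s\quad(t<s\le 2t\wedge n).$$

This sequence is predictable, since $\Psi_t$ is $\mathcal F_t$-measurable and $\Psi_t(0)=0$.

Put $\tilde u=c^{(t)}(B)Y$. Convexity, (6) and the first bound of the lemma give

$$\|u_j-\tilde u\|_t^2\le\|u_j\|_t^2-\|\tilde u\|_t^2\lesssim\Delta.$$

As $\|\tilde u\|_t\le\|u_j\|_t$, (6) also gives $\|\tilde u-T_{\Psi_t}\varepsilon\|_t^2\lesssim\Delta$. Hence $\|T_{\Phi_j-\Psi_t}\varepsilon\|_t^2\lesssim\Delta$. By (8), this bound extends to time $2t$. Summing over the $O(\ln n)$ blocks proves the third bound. □

### 4.3 Proof of Theorem 2

**Crude bounds.** We have $R_k=\|\varepsilon\|^2+L_k+2\langle\varepsilon,m-P_kY\rangle$ and $\|P_K\varepsilon\|^2=\langle\varepsilon,P_K\varepsilon\rangle$. Lemma 4 with $W=(m,X_K)$, together with (2), shows that w.h.p., for all $k\le d$,

$$\big|R_k-\|\varepsilon\|^2-L_k\big|\lesssim\sqrt\Lambda\,(1+\sqrt{L_k}),\qquad\|P_K\varepsilon\|^2\lesssim\Lambda,\qquad L_d\le L_k+O(\Lambda).\tag{9}$$

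The leverages lie in $[0,1]$ and sum to $K$. So $\sum_t\varepsilon_t^2(P_K)_{tt}$ is at most the sum of the $K$ largest values of $\varepsilon_t^2$. Since $\|\hat e-\varepsilon\|^2=L_K$, (5) gives

$$\sqrt{q_K}\le\sqrt{\bar PL_K}+O(\sqrt\Lambda).\tag{10}$$

**Backward residuals.** Suppose that $L_k\le A\Lambda$ and $j>k$. Let $D_j=\det X_j'X_j$, with $D_0=1$, so that $\|u_j\|^2=D_j/D_{j-1}$. Deleting the first row of $X_j$ multiplies $D_j$ by $1-(P_j)_{11}$. What remains is the first $n-1$ rows of $(Y,X_{j-1})$, and the Gram determinant of that full matrix is $R_{j-1}D_{j-1}$. Hence

$$\|u_j\|^2\le\frac{R_{j-1}}{1-\Lambda/n}\le\frac{R_k}{1-\Lambda/n}\le\|\varepsilon\|^2+O(\Lambda).$$

Lemma 2 applies with $\Delta=O(\Lambda)$. With (5), it gives

$$\frac{\|u_j\|}{\|\varepsilon\|}=1+O(\Lambda/n),\qquad\max_tu_{jt}^2\lesssim\Lambda,\qquad\|u_j-v_j\|^2+\max_tv_{jt}^2\lesssim\Lambda\ell.\tag{11}$$

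**Passing to predictable sequences.** Define

$$\zeta_j=\frac{\langle\varepsilon,u_j\rangle}{\|u_j\|},\quad\tilde\zeta_j=\frac{\langle\varepsilon,v_j\rangle}{\|\varepsilon\|},\quad\rho_j=\frac{\|\hat e\circ u_j\|}{\|u_j\|},\quad\tilde\rho_j=\frac{\|\varepsilon\circ v_j\|}{\|\varepsilon\|}.$$

Lemma 4 with $W=(X_K,v_j)$ gives $|\langle\varepsilon,u_j-v_j\rangle|\lesssim\Lambda\sqrt\ell=\sqrt{\eta n}$. Also,

$$\|\hat e\circ u_j-\varepsilon\circ v_j\|\le\sqrt{L_K}\max_t|u_{jt}|+\max_t|\varepsilon_t|\,\|u_j-v_j\|\lesssim\sqrt{\eta n}.$$

Since $\zeta_j^2+\rho_j^2\lesssim\Lambda$ by (9) and (10), it follows that

$$|\zeta_j-\tilde\zeta_j|+|\rho_j-\tilde\rho_j|\lesssim\sqrt\eta.\tag{12}$$

Apply Lemma 6(i) with $\gamma=\sqrt\eta$, $x=O(\Lambda)$ and weights $\min\{1,v_{js}^2/(C_0\Lambda\ell)\}$. By (11), the truncation is inactive for large $C_0$. Thus w.h.p., for all $t$,

$$\|\varepsilon\circ v_j\|_t^2=\sum_{s\le t}\sigma_s^2v_{js}^2+O(\sqrt\eta\,n),\qquad\text{so}\qquad\rho_j^2=\frac{\sum_s\sigma_s^2v_{js}^2}{\|v_j\|^2}+O(\sqrt\eta).\tag{13}$$

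For small $\eta_0$ this yields $1/2\le\rho_j^2\le2\sigma^2$. As $\rho_j^2=q_j-q_{j-1}$, the first claim follows.

**Concentration.** Fix $k<d$ and put

$$h=d-k,\qquad x=\tau+2\ln(k+1)+2\ln h+4.$$

Summed over all pairs, $6e^{-x}$ is at most $e^{-\tau}/2$. We may therefore discard three events of probability $2e^{-x}$ for each pair. One is used now and two in the proof of Theorem 3.

Let $\zeta,\tilde\zeta,\rho,\tilde\rho$ have the coordinates $k<j\le d$, and let $V$ have the corresponding columns $v_j$. The $u_j$ are orthogonal. So if $L_k\le A\Lambda$, (11) gives

$$\|V\|\le\max_{k<j\le d}\|u_j\|+O(\sqrt{K\Lambda\ell})\le C_1\sqrt n.$$

Apply Lemma 5 with $N=I$ to the rows of $V/(C_1\sqrt n)$. For a fixed $\gamma\le1/2$, outside a discarded event,

$$\big|\|\tilde\zeta\|^2-\|\tilde\rho\|^2\big|\le\gamma\|\tilde\zeta\|^2+O(x/\gamma),\qquad\text{and hence}\qquad\|\tilde\zeta\|^2\lesssim h+x/\gamma.\tag{14}$$

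With (12), this gives $\big|\|\zeta\|^2-\|\rho\|^2\big|\lesssim(\gamma+\sqrt\eta)h+x/\gamma$.

Now $\|\zeta\|^2=\|(P_d-P_k)\varepsilon\|^2$ and $\|\rho\|^2=q_d-q_k\ge h/2$. Moreover, $x/\gamma\le\gamma h+C_\gamma(\tau+\ln(k+1))$. Choosing $\gamma$ and then $\eta_0$ small completes the proof. □

### 4.4 Proof of the other results

*Proof of Theorem 1* For every $k$ we have $R_{\hat k}\le R_k+2q_K$. By (9) and (10), for any $\gamma\in(0,1]$,

$$L_{\hat k}\le(1+2\bar P+\gamma)L_k+O(\Lambda/\gamma),\tag{15}$$

with a constant that depends only on $\sigma$. In particular, $L_{\hat k}\le4L_k+C_2\Lambda$. If $L_k\ge C_2\Lambda$, then $L_{\hat k}\le5L_k$ and we are done. Otherwise both losses are at most $A\Lambda$, with $A=5C_2$.

Let $\Pi$ be the larger of the projections $P_k,P_{\hat k}$ minus the smaller. Put $a=\|\Pi m\|$, $b=\|\Pi\varepsilon\|$ and $Q=|q_k-q_{\hat k}|$. Theorem 2, with $\gamma^2$ in place of $\delta$, gives

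$$|b-\sqrt Q|\le\gamma\sqrt Q+\sqrt r,\qquad r=C_\gamma\big(\tau+\ln(k+1)\big).$$

If $\hat k>k$, then $\|\Pi Y\|^2\ge2Q$, so $a+b\ge\sqrt{2Q}$. For small $\gamma$ this implies

$$b\le\big(1+\sqrt2+O(\gamma)\big)a+O(\sqrt r).$$

By (2), $L_{\hat k}=L_k-a^2+b^2$ and $a^2\le L_k$.

If $\hat k<k$, then $\|\Pi Y\|^2\le2Q$, so $a-b\le\sqrt{2Q}$. This implies

$$a\le\big(1+\sqrt2+O(\gamma)\big)b+O(\sqrt r).$$

By (2), $L_{\hat k}=L_k+a^2-b^2$ and $b^2\le L_k$.

In both cases $L_{\hat k}\le\big((1+\sqrt2)^2+O(\gamma)\big)L_k+O(r/\gamma)$. Take $\gamma$ small. □

For Theorem 3 we must show that $\Pi m$ and $\Pi\varepsilon$ are nearly orthogonal. The next lemma implies that the coordinates of $\Pi m$ are essentially determined by a short initial part of the sample. Put $\chi_t=\|\varepsilon\|_t^2/\|\varepsilon\|^2$.

**Lemma 3** *Under Condition 3, w.h.p., for all $t$, all $\Phi\in\mathfrak B$ and all $b=m-X_K\theta$ with $\|\theta\|\le e^{3\ell}$,*

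$$\big|\langle b,T_\Phi\varepsilon\rangle_t-\chi_t\langle b,T_\Phi\varepsilon\rangle\big|\lesssim\sqrt\Lambda\,(1+\|b\|).$$

*Proof* Argue conditionally on $\mathcal F_0$. Use an $e^{-2\ell}$-net for $\theta$, the net from Lemma 2 for $T=T_\Phi$, and dyadic values $1\le\beta\le e^{O(\ell)}$. It then suffices to fix $\theta,T,\beta$ and prove the bound $O(\beta\sqrt\Lambda)$ w.h.p. on the event $\|b\|\le\beta$. By Condition 3, $b=\nu+G\varepsilon$, with $\nu$ and $G$ nonrandom and $G$ lower triangular Toeplitz.

*Step 1.* Put $\kappa=\beta/\sqrt\Lambda$. Let $U$ project on the left singular vectors of $G$ with singular values above $\kappa$, and put $F=(I-U)G$. Let $\Gamma$ be the contraction that reduces those singular values to $\kappa$ and is the identity on the range of $I-U$. Lemma 6(ii), applied to $\Gamma b$, shows that w.h.p. $\|b\|\le\beta$ implies $\|\Gamma\nu\|^2+\|\Gamma G\|_F^2\lesssim\beta^2$. The latter inequality is nonrandom, so we may assume it. It gives

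$$\operatorname{rank}U\lesssim\Lambda,\qquad\|F\|\le\kappa,\qquad\|F\|_F+\|(I-U)\nu\|\lesssim\beta.\tag{16}$$

*Step 2.* Let $E_t$ project on the first $t$ coordinates and put $H_t=F'E_tT$. Then

$$\langle b,T\varepsilon\rangle_t=\langle b,UE_tT\varepsilon\rangle+\langle(I-U)\nu,E_tT\varepsilon\rangle+\varepsilon'H_t\varepsilon.$$

W.h.p. the first term is $O(\beta\sqrt\Lambda)$ by Lemma 6(ii), and so is the second by Condition 1.

Let $N$ be the symmetric part of $H_t$. By (16) and Lemma 6(ii), $\|N\varepsilon\|^2\lesssim\beta^2$ w.h.p. Apply Lemma 5 with $S_0=0$, $S_n=\varepsilon$ and $\lambda=1/(8\sigma^2\kappa)$. We obtain

$$\langle b,T\varepsilon\rangle_t=\sum_s(H_t)_{ss}\varepsilon_s^2+O(\beta\sqrt\Lambda).$$

*Step 3.* Call a matrix negligible if it has rank $O(\Lambda)$ and Frobenius norm $O(\beta)$. The absolute values of its diagonal entries sum to at most its trace norm, which is $O(\beta\sqrt\Lambda)$.

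Write $H=H_n$. Apart from sign and column order, the only nonzero block of $E_tT-TE_t$ is a Hankel matrix of $\Phi$. Its rank is at most $K$, because the coefficients of $\Phi$ obey a linear recursion of order at most $K$. So $H_t-HE_t$ is negligible.

Let $Z=T_{z^i}$ with $1\le i<n$. It commutes with $G$ and $T$, and $Z'Z=E_{n-i}$. The matrix $FZ-ZF=ZUG-UGZ$ is negligible. Hence so are $Z'HZ-H_{n-i}=(FZ-ZF)'ZT$ and $Z'HZ-HE_{n-i}$. Therefore

$$\sum_{s\le n-i}|H_{s+i,s+i}-H_{ss}|\lesssim\beta\sqrt\Lambda.$$

Sum over $i$ and divide by $n$. With $\omega=\operatorname{tr}H/n$, this gives $\sum_s|H_{ss}-\omega|\lesssim\beta\sqrt\Lambda$, and then

$$\sum_s\big|(H_t)_{ss}-\omega\mathbf 1\{s\le t\}\big|\lesssim\beta\sqrt\Lambda.$$

Each summand is at most $2\kappa$. By Lemma 6(i), w.h.p. the bound survives when the summands are multiplied by $\varepsilon_s^2$. Thus $\langle b,T\varepsilon\rangle_t=\omega\|\varepsilon\|_t^2+O(\beta\sqrt\Lambda)$ for every $t$. Subtract $\chi_t$ times the same identity at $t=n$. □

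*Proof of Theorem 3* By (15) and $\bar P\le\delta/8$, we have $L_{\hat k}\le(1+\delta/2)L_k+O(\Lambda/\delta)$. As before, it suffices to compare two orders whose losses are at most $A\Lambda$, where now $A=A(\sigma,\delta)$. Denote them by $k<d$, put $\Pi=P_d-P_k$, and use the notation of Sect. 4.3. We show that, for any fixed small $\gamma$ and for small enough $\eta_0\le\gamma^6$,

$$|\langle\Pi m,\varepsilon\rangle|\lesssim\beta(\gamma\sqrt h+\sqrt x),\qquad\beta=1+\sqrt{L_k}.\tag{17}$$

Put $b=m-P_km$ and $\alpha_j=\langle b,u_j\rangle/\|u_j\|$ for $k<j\le d$. Then $\|\alpha\|\le\|b\|\le\beta$ and $\langle\Pi m,\varepsilon\rangle=\langle\alpha,\zeta\rangle$.

Let $t=\lceil\gamma^2n\rceil$. Let $b^0=m-X_k\theta^0$, where $\theta^0$ minimizes $\|m-X_k\theta\|_t$ over $\|\theta\|\le e^{3\ell}$. The coefficient vector of $P_km$ is feasible, so $\|b^0\|_t\le\beta$. The vector $y$ with entries $y_j=\langle b^0,v_j\rangle_t$ is $\mathcal F_t$-measurable.

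The sequences $u_j\pm(\sqrt\Lambda/\beta)(b-b^0)$ are monic filters of $Y$ to which Lemma 1 applies. By Lemmas 1 and 2, their squared norms up to time $t$ are at least $\|u_j\|_t^2-O(\Lambda)$. Expanding the squares gives $|\langle b-b^0,u_j\rangle_t|\lesssim\beta\sqrt\Lambda$. Lemmas 2 and 3 now yield

$$y_j=\langle b,u_j\rangle_t+O(\beta\sqrt{\Lambda\ell})=\chi_t\langle b,u_j\rangle+O(\beta\sqrt{\Lambda\ell}).$$

By (5), $\chi_t\gtrsim\gamma^2$. Hence

$$\Big\|\alpha-\frac{y}{\chi_t\|\varepsilon\|}\Big\|\lesssim\frac{\beta\sqrt\eta}{\gamma^2}\le\gamma\beta.$$

Put $\bar y=y/\|y\|$, with $\bar y=0$ if $y=0$. By (12) and (14),

$$|\langle\alpha,\zeta\rangle|\lesssim\beta\big(\gamma\sqrt h+\sqrt x+|\langle\bar y,\tilde\zeta\rangle|\big).$$

Split $\tilde\zeta=V'\varepsilon/\|\varepsilon\|$ into the contributions $\tilde\zeta^-$ of times up to $t$ and $\tilde\zeta^+$ of later times. By Lemma 2, (5) and (13), $\|\varepsilon\circ v_j\|_t^2\lesssim\gamma^2n$. Lemma 5 then gives $\|\tilde\zeta^-\|^2\lesssim\gamma^2h+x$ outside a discarded event.

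After time $t$, the entries of $V\bar y$ are predictable and their squares sum to at most $C_1^2n$. Condition 1 therefore gives $|\langle\bar y,\tilde\zeta^+\rangle|\lesssim\sqrt x$ outside another discarded event. This proves (17).

Finally,

$$(R_k+2q_k)-(R_d+2q_d)=L_k-L_d+2\big\{\|\Pi\varepsilon\|^2-(q_d-q_k)\big\}+2\langle\Pi m,\varepsilon\rangle.$$

Theorem 2 gives $h\le2(q_d-q_k)\le4L_d+C_\gamma(\tau+\ln(k+1))$. By Theorem 2 with $\gamma$ in place of $\delta$, and by (17), the last two terms of the display have absolute value at most

$$O(\gamma)(L_k+L_d)+C_\gamma\big(\tau+\ln(k+1)\big).$$

One of the two orders is $\hat k$, which has the smaller criterion. Taking $\gamma$ small and rearranging proves the theorem. □

*Proof of Corollary 1* Let $\hat k$ now minimize AIC. Then $R_{\hat k}\le e^{2K/n}R_k$, and $R_k\lesssim n+L_k$. So (15) holds with $O(K/n)$ in place of $\bar P$.

If $L_k,L_{\hat k}\le A\Lambda$, then (9) and Lemma 6(i) show that $R_k/n$ and $R_{\hat k}/n$ equal $\sigma_1^2+O(\sqrt\eta)$. By (13), so does every increment $q_j-q_{j-1}$ between the two orders. The mean value theorem for the logarithm gives

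$$R_{\hat k}+2q_{\hat k}\le R_k+2q_k+O(\sqrt\eta)\,|q_k-q_{\hat k}|.$$

In both proofs above, the extra term is absorbed by the $O(\gamma)$ terms. □

*Proof of Theorem 4* Take zero initial values, $p\in(0,1)$ and $s\ge1$. Let regime 1 consist of the times $t\le pn$ and regime 2 of the remaining times. The innovations are independent Gaussian, with variance $s^2$ in regime 1 and variance one in regime 2. In regime $i$, put $m_t=n^{-1/2}x_t'\vartheta_i$, where $x_t'$ is row $t$ of $X_K$. The vector $\vartheta_i=O_p(1)$ is measurable at the start of the regime.

Fix $K$ and let $n\to\infty$. Since $\|m\|=O_p(n^{-1/2})\|Y\|$, we have $\|m\|=O_p(1)$. The lags of $Y$ can thus be replaced by those of $\varepsilon$ in the following limits. The normalized Gram matrices of the two regimes converge to $g_1I$ and $g_2I$, where $g_1=ps^2$ and $g_2=1-p$. By the martingale central limit theorem, the scores $W_i=n^{-1/2}\sum_{t\text{ in regime }i}x_t\varepsilon_t$ converge to $N(0,ps^4I)$ and $N(0,(1-p)I)$. Each limit is independent of the variables fixed before its regime.

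Put $g=g_1+g_2$ and $Z=g_1\vartheta_1+g_2\vartheta_2+W_1+W_2$. Up to $o_p(1)$,

$$R_0-R_k=\sum_{j\le k}\frac{Z_j^2}g,\qquad q_k=k\,\frac{ps^4+1-p}g,\qquad L_k=\sum_{j=1}^K\sum_{i=1}^2g_i\Big(\vartheta_{ij}-\frac{Z_j}g\mathbf 1\{j\le k\}\Big)^2.$$

Also $\Pr(\mathcal E)\to1$. In the examples below the limiting coordinates are iid in $j$. We let $K\to\infty$, with $n$ growing fast enough for these approximations to apply and for $\eta\to0$. The law of large numbers then holds uniformly over the partial sums.

(i) Take $p=s^{-3}$, $\vartheta_1=0$ and $\vartheta_2=\xi W_1$, with $\xi\ne0$. As $s\to\infty$, we have $g_1\to0$ and $g_2\to1$, while each coordinate of $W_1$ has variance $s$. Up to $o(s)$:

- an increment of $R_k+\lambda q_k$ has mean $s\{\lambda-(1+\xi)^2\}$;
- an included coordinate has mean loss $s$;
- an excluded coordinate has mean loss $s\xi^2$.

Fix $s$ large. If $(1+\xi)^2>\lambda$, then $\hat k_\lambda/K\to1$ in probability, and the limit of $L_{\hat k_\lambda}/L_0$ is arbitrarily close to $\xi^{-2}$. If $(1+\xi)^2<\lambda$, then $\hat k_\lambda/K\to0$, and the limit of $L_{\hat k_\lambda}/L_K$ is arbitrarily close to $\xi^2$. Take $\xi$ just above $(\sqrt\lambda-1)_+$ in the first case, or just above $-1-\sqrt\lambda$ in the second.

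(ii) Take $s=1$, $p=1/2$ and $\vartheta_1\sim N(0,\frac65I)$. In the first process put $\vartheta_2=\vartheta_1$. In the second, draw $\vartheta_2$ afresh from the conditional law of $\vartheta_1$ given the observations in regime 1. The data have the same law under both processes.

In both limits $\mathbb E\vartheta_{ij}^2=6/5$ and $\mathbb EZ_j^2=11/5$. An excluded coordinate has mean loss $6/5$. An included coordinate has mean loss

$$\tfrac65-\mathbb EZ_j^2+2\,\mathbb E\,Z_j(W_{1j}+W_{2j})=1+\mathbb E\,\vartheta_{2j}W_{1j}.$$

This equals one for the first process. For the second, the limiting posterior mean is $\frac34(\frac12\vartheta_1+W_1)$, so it equals $11/8$.

If $\tilde k\le K/2$, the ratio $L_{\tilde k}/\min_kL_k$ under the first process is at least $1.1-o_p(1)$. If $\tilde k>K/2$, the ratio under the second is at least $103/96-o_p(1)$, and $103/96>1.07$. These two events are complementary, and $\tilde k$ has the same law under both processes. □

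### 4.5 Supplementary lemmata

Condition 1 is assumed throughout. The first lemma restates a published bound.

**Lemma 4** *Let $W$ be a matrix with $n$ predictable rows and $O(K)$ columns, and fix $C_0$. W.h.p., if $\|W\|\le e^{C_0\ell}$, then for all $\|\theta\|\le e^{C_0\ell}$,*

$$|\langle\varepsilon,W\theta\rangle|\lesssim\sqrt\Lambda\,(1+\|W\theta\|).$$

*Proof* Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for fixed $a>0$, with probability at least $1-e^{-x}$,

$$\varepsilon'W(aI+W'W)^{-1}W'\varepsilon\le\sigma^2\ln\det(I+W'W/a)+2\sigma^2x.$$

Take $a=e^{-2C_0\ell}$ and $x=D\Lambda$, and apply the Cauchy–Schwarz inequality. □

The next inequality is of the type of Hanson and Wright (1971). Its supermartingale is related to the Gaussian mixtures of de la Peña et al. (2004).

**Lemma 5** *Let $w_t$ be predictable vectors, $S_0$ a fixed vector and $S_t=S_0+\sum_{s\le t}\varepsilon_sw_s$. Let $N$ be a fixed symmetric matrix, and let $\lambda>0$ satisfy $8\sigma^2\lambda\|N\|\le1$. With probability at least $1-2e^{-x}$, if $\sum_tw_tw_t'\preceq I$, then*

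$$\Big|S_n'NS_n-S_0'NS_0-\sum_t\varepsilon_t^2w_t'Nw_t\Big|\le8\sigma^2\lambda\|NS_n\|^2+x/\lambda.$$

*Proof* By predictable stopping, we may assume that $V_t=\sum_{s\le t}w_sw_s'\preceq I$ always. Put $H=\pm\lambda N$ and

$$H_t=H(I+4\sigma^2V_tH)^{-1}=H-4\sigma^2HV_t^{1/2}\big(I+4\sigma^2V_t^{1/2}HV_t^{1/2}\big)^{-1}V_t^{1/2}H.$$

This matrix is symmetric and predictable, and $H-8\sigma^2H^2\preceq H_t\preceq H$. The resolvent identity gives

$$H_{t-1}-H_t=\frac{4\sigma^2H_tw_tw_t'H_t}{1-4\sigma^2w_t'H_tw_t}\succeq2\sigma^2H_tw_tw_t'H_t,$$

because the denominator lies in $[1/2,2]$. Define

$$M_t=S_t'H_tS_t-S_0'HS_0-\sum_{s\le t}\varepsilon_s^2w_s'H_sw_s,\qquad\xi_t=w_t'H_tS_{t-1}.$$

Then $M_t-M_{t-1}\le2\xi_t\varepsilon_t-2\sigma^2\xi_t^2$. So $e^{M_t}$ is a supermartingale and $\Pr(M_n>x)\le e^{-x}$. On the other hand,

$$M_n\ge S_n'HS_n-S_0'HS_0-\sum_t\varepsilon_t^2w_t'Hw_t-8\sigma^2\|HS_n\|^2.$$

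Use both signs and divide by $\lambda$. □

**Lemma 6** (i) *For predictable $a_t\in[0,1]$ and fixed $\gamma\in(0,1]$, with probability at least $1-2e^{-x}$,*

$$\Big|\sum_ta_t(\varepsilon_t^2-\sigma_t^2)\Big|\le\gamma\sum_ta_t+O(x/\gamma).$$

(ii) *For a fixed vector $\nu$, a fixed matrix $G$ and $\kappa>0$ with $\|G\|\le\kappa$, w.h.p.,*

$$\|\nu+G\varepsilon\|^2+\kappa^2\Lambda\asymp\|\nu\|^2+\|G\|_F^2+\kappa^2\Lambda.$$

*Proof* (i) The square of a sub-Gaussian variable is subexponential. So for some $C=C(\sigma)$, we have $\mathbb E_{t-1}e^{s(\varepsilon_t^2-\sigma_t^2)}\le e^{Cs^2}$ whenever $|s|\le1/C$. Take $s=\pm\gamma a_t/C$ and apply Markov's inequality to the resulting supermartingales.

(ii) Apply Lemma 5 with $N=I$, $\lambda=1/(16\sigma^2)$, $S_0=\nu/\kappa$, and $w_t$ the columns of $G/\kappa$. Then apply (i) with $a_t=\|w_t\|^2$ and $\gamma=1/2$, using $1\le\sigma_t^2\le\sigma^2$. In both steps take $x=O(\Lambda)$. □
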